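\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{observation}{Observation}

\def\ar{\leftarrow}
\def\no{\mathit{not}\ }
\def\Cl{\mathrm{Cl}}
\def\lt{\mathit{lt}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}

\title{Conservative Extensions of Equality-Free Logic Programs\\ and their Short, Narrow Refutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative extension rewrites a logic program using auxiliary predicates, while keeping its models in one-to-one correspondence with those of the original. This paper studies when such a rewriting gives a clause-learning solver short proofs that there is no model with $n$ elements. We consider function-free nondisjunctive programs and assume that the original program is equality-free. We call a rewriting easy if it has refutations with polynomially many learned clauses, each of length at most $n^{2-\varepsilon}$. We show that an easy conservative extension exists if and only if some conservative extension defines, in all its models, a strict partial order without maximal elements. When the program and its extensions are tight, the criterion refers to the original program alone: such an order must be first-order definable in each of its models. In that case one model without the strict order property defeats all rewritings, and an easy rewriting can be found automatically whenever there is one.
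\end{abstract}

\section{Introduction}

In answer set programming (ASP), two encodings of one problem may differ greatly in how long a solver takes on them. Programmers therefore rewrite their encodings, usually by introducing auxiliary predicates. \citet{hl16} proposed conservative extensions as the standard of correctness for such rewritings and as a basis for automating them. Tools for particular rewritings, aimed at the size of the ground program, now exist \citep{bmw16,hip19}. In this paper we ask what the whole class of conservative extensions can do for the search that follows grounding.

Consider the rules
\begin{equation}\label{eq:intro}
\begin{array}{ll}
\mathit{up}(X)\ar \lt(X,Y).\qquad & \ar \lt(X,X).\\
\mathit{some}\ar \mathit{up}(X). & \ar \lt(X,Y),\ \no\mathit{up}(Y).\\
\ar\no\mathit{some}. & \ar \lt(X,Y),\ \lt(Y,Z),\ \no\lt(X,Z).
\end{array}
\end{equation}
They say that $\lt$ is a nonempty strict partial order in which one can always go higher. We call such a relation an \emph{unbounded order}. No finite set carries one, and this fact has resolution proofs of polynomial size \citep{sta96}. So a program without finite models can be made easy to refute if we can find an unbounded order hidden in its infinite models: define the order, and add rules~\eqref{eq:intro}.

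Our main result is a converse. It concerns function-free nondisjunctive programs, where the original program is equality-free and its extensions need not be. Call a program \emph{easy} if its grounding over $n$ constants can be refuted with polynomially many learned clauses of length at most $n^{2-\varepsilon}$, for some fixed $\varepsilon>0$. We prove that
\begin{itemize}
\item a program has an easy conservative extension iff it has a conservative extension that defines an unbounded order in all its models, and then clauses of length $O(n)$ suffice;
\item a tight program has an easy tight conservative extension iff an unbounded order is first-order definable in each of its models;
\item there is a procedure that finds an easy tight conservative extension of a tight program whenever one exists.
\end{itemize}

Two exercises in algebra serve as running examples. Every finite integral domain is a field, and every finite field of odd characteristic contains a non-square. Both are usually proved by the pigeonhole principle. Yet a tight program that searches for a counterexample to the first can be made easy by a tight rewriting, and the corresponding program for the second cannot. The obstacle is the field of complex numbers.

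The closest earlier results are the gap theorems of proof complexity. \citet{riis01} showed that the propositional translations of a sentence without finite models have polynomial tree-like resolution refutations iff the sentence has no infinite model. \citet{dr03} obtained the same criterion for general resolution and relativized sentences. \citet{kra04} proposed describing proof systems by classes of infinite structures. For general resolution the encoding gets in the way of such a description. \citet{dm14} showed that the ordering principle becomes exponentially hard when relativized, and easy again when conjunctions of two literals are available. We find that a model-theoretic criterion reappears when all conservative extensions are considered together. It is a form of the strict order property of \citet{she90}. The lower bounds just cited are stronger than ours for a single encoding, since ours is only superpolynomial and restricts the length of learned clauses. Ours applies to every rewriting.

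Our proof treats a refutation as a game \citep{pud00}. It restricts attention to a small random set of constants, as do \citet{aln16}, and it borrows the summaries of size-change termination \citep{ljb01}. The new steps are a colouring argument, which shows that a short refutation must force definable sets to keep shrinking, and the extraction of a definable order from this fact.

Sections~\ref{sec:mod} and~\ref{sec:ref} review conservative extensions and refutations. Section~\ref{sec:ord} shows how an unbounded order is used, and Section~\ref{sec:main} gives the converse. Section~\ref{sec:tight} treats tight programs and the examples. Proofs are collected in the appendix.

\section{Review: Def-Modules and Conservative Extensions}\label{sec:mod}

A \emph{program} is a finite set of rules
\[
a_0\ar a_1,\dots,a_i,\ \no a_{i+1},\dots,\no a_j,\ \no\no a_{j+1},\dots,\no\no a_m,
\]
where the arguments of all atoms are variables. Equality may occur in the body. The head $a_0$ may be absent, and then the rule is a \emph{constraint}. Atoms $a_1,\dots,a_i$ form the \emph{positive body}. An \emph{instance} of a rule over a set is obtained by substituting elements of the set for the variables. We discard instances with a false equality literal and delete true equality literals.

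A \emph{def-module}, or simply a \emph{module}, is a formula $\mathrm{SM}_{\bf p}[F]$, where $F$ is a program and SM is the stable model operator of \citet{fll11}. The predicates in ${\bf p}$ are \emph{intensional}, and we assume that they include all head predicates. The others are \emph{extensional}. We denote the module by $F$ as well, and a \emph{model} of $F$ always means a model of $\mathrm{SM}_{\bf p}[F]$. Its universe may be any nonempty set.

We need only the following standard description of these models, which goes back to \citet{fag94}. An interpretation is a model of $F$ iff it satisfies all rules and its true intensional atoms can be given natural numbers, called \emph{ranks}, so that each of them has a \emph{support}. A support of an atom is an instance with that atom as its head and with a true body, whose positive intensional body atoms have smaller ranks.

A module is \emph{tight} if the graph with an edge from the head predicate of each rule to each predicate in its positive body is acyclic. Ranks can then be read off this graph. Hence a tight module is equivalent to a first-order sentence, its \emph{completion}.

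Let every predicate of $F$ be a predicate of $G$. Following \citet{hl16}, $G$ is a \emph{conservative extension} of $F$ if
\begin{enumerate}
\item[(C1)] the models of $F$ are exactly the reducts of the models of $G$, and
\item[(C2)] distinct models of $G$ have distinct reducts.
\end{enumerate}
This relation is transitive. We obtain a conservative extension by adding constraints that hold in all models. We also obtain one by adding rules for new intensional predicates that do not occur under negation.

In particular, any first-order formula can be given a name \citep{lt84}. Write it using $\neg,\wedge,\exists$. Introduce a predicate $p_\psi$ for each subformula $\psi$, whose arguments are the distinct free variables of $\psi$. Add the rules $p_\psi\ar\psi$ for atomic $\psi$, and
\begin{equation}\label{eq:names}
p_{\neg\psi}\ar\no p_\psi,\qquad p_{\psi\wedge\chi}\ar p_\psi,p_\chi,\qquad p_{\exists y\psi}\ar p_\psi .
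\end{equation}
The result is a conservative extension, and tightness is preserved.

\section{Review: Clauses and Refutations}\label{sec:ref}

To search for a model of $G$ with universe $[n]=\{1,\dots,n\}$, a conflict-driven solver works with the following set of clauses $\Cl_n(G)$ \citep{lz04,gks12}. We call the elements of $[n]$ \emph{constants}. There is a propositional variable for each atom over $[n]$, and a \emph{body variable} $b_\iota$ for each instance $\iota$ over $[n]$. We read $\no a$ as $\neg a$ and $\no\no a$ as $a$.
\begin{itemize}
\item An instance $\iota$ with head $a$ and body literals $l_1,\dots,l_m$ has the \emph{rule clauses}
\[
\neg b_\iota\vee l_j\quad(1\le j\le m),\qquad b_\iota\vee\overline{l_1}\vee\dots\vee\overline{l_m},\qquad \neg b_\iota\vee a .
\]
For a constraint the last clause is $\neg b_\iota$.
\item For each set $U$ of intensional atoms and each $a\in U$ there is the \emph{loop clause} $\neg a\vee\bigvee_\iota b_\iota$. Here $\iota$ ranges over the instances whose head is in $U$ and whose positive body is disjoint from $U$.
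\end{itemize}
The assignments satisfying $\Cl_n(G)$ correspond to the models of $G$ with universe $[n]$.

A clause $C$ \emph{follows by propagation} from a set of clauses if unit propagation reaches a conflict once all literals of $C$ are assumed false. That is, there are literals $l_1,\dots,l_m$ and clauses $D_1,\dots,D_{m+1}$ in the set such that each literal of $D_h$ either is $l_h$ (when $h\le m$), or belongs to $C$, or is $\overline{l_g}$ for some $g<h$.

A \emph{refutation} of $\Cl_n(G)$ is a sequence of clauses $C_1,\dots,C_s$ in its variables, ending with the empty clause, such that each $C_i$ follows by propagation from $\Cl_n(G)\cup\{C_1,\dots,C_{i-1}\}$. The clauses learned by conflict analysis form such a sequence \citep{gn03}. The \emph{size} of the refutation is $s$, and its \emph{width} is the largest length of a clause $C_i$. The clauses of $\Cl_n(G)$ are free: neither their number nor their length is counted.

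We say that $G$ is \emph{easy} if there are $\kappa$ and $\varepsilon>0$ such that, for infinitely many $n$, $\Cl_n(G)$ has a refutation of size at most $n^\kappa$ and width at most $n^{2-\varepsilon}$. These refutations need not be uniform in $n$ or symmetric in the constants. The argument of \citet{riis01} shows that linear width is the least we can hope for.

\begin{observation}\label{obs:width}
If $G$ has an infinite model then refutations of $\Cl_n(G)$ have width $\Omega(n)$.
\end{observation}

\section{Unbounded Orders}\label{sec:ord}

An \emph{unbounded order} on a set $A$ is a binary relation $<$ on $A^d$, for some $d\ge1$, that is nonempty, irreflexive and transitive, and such that $\va<\vb$ implies $\vb<\mathbf c$ for some $\mathbf c$. It is \emph{definable} in an interpretation if it is defined by a first-order formula without parameters. Equality is allowed in the formula. A predicate of arity $2d$ is an \emph{order predicate} of a module if it denotes an unbounded order in every model of the module.

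For example, take an integral domain that is not a field. Let $x<y$ mean that $y\ne0$ and $y=xz$ for some non-unit $z$. This relation is transitive, and it is irreflexive by cancellation. If $t$ is a nonzero non-unit then $y<yt$ for every $y\neq0$. So it is a definable unbounded order.

For $d>1$ we modify rules~\eqref{eq:intro} by projecting out one variable at a time. Given a predicate $\lt$ of arity $2d$, introduce new intensional predicates of arities $0,\dots,2d-1$. We write $e$ for each of them and also for $\lt$, since the number of arguments tells them apart. Program $O_d$ consists of the rules
\[
e(X_1,\dots,X_j)\ar e(X_1,\dots,X_{j+1})\qquad(0\le j<2d)
\]
and the constraints
\[
\begin{array}{ll}
\ar\no e(), &\ar e(\mathbf X,\mathbf Y),\ \no e(\mathbf Y),\\
\ar e(\mathbf X,\mathbf X),\qquad &\ar e(\mathbf X,\mathbf Y),\ e(\mathbf Y,\mathbf Z),\ \no e(\mathbf X,\mathbf Z).
\end{array}
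\]
Here $\mathbf X$ and $\mathbf Y$ have length $d$, and the last constraint is included for each length $1,\dots,d$ of $\mathbf Z$. The constraints hold exactly when $\lt$ is an unbounded order. Thus adding $O_d$ for an order predicate gives a conservative extension.

\begin{prop}\label{prop:upper}
If $G$ is obtained from a module by adding $O_d$ then, for all $n$, $\Cl_n(G)$ has a refutation of size $O(n^{2d})$ and width at most $dn+1$.
\end{prop}

The refutation adapts that of \citet{sta96}. Projection is what keeps its width linear.

\section{Relating Easy Extensions and Unbounded Orders}\label{sec:main}

A module is \emph{equality-free} if it does not contain the equality symbol and no variable occurs twice in the head of a rule.

Every first-order sentence $\varphi$ gives rise to a tight equality-free module $F_\varphi$. Replace function symbols by their graphs. Replace equality by a new predicate, with axioms saying that it is a congruence. Make all these predicates extensional, name the resulting sentence by rules~\eqref{eq:names}, and add a constraint requiring it to be true. Then $\Cl_n(F_\varphi)$ is satisfiable iff $\varphi$ has a model with at most $n$ elements.

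An extension $G$ of an equality-free module may use equality. We remove it as follows. For each predicate $q$ and each partition $\pi$ of its argument positions, introduce a predicate $q^\pi$ with one argument for each class. It is intensional iff $q$ is. Rewrite an atom $q(\mathbf t)$ as $q^\pi(\mathbf t')$, where $\pi$ records which entries of $\mathbf t$ coincide and $\mathbf t'$ lists the distinct entries in order of first occurrence.

Now take each rule of $G$, with each possible way of identifying some of its variables. Evaluate its equality literals as if the remaining variables denoted distinct objects, discarding the rule if one is false, and rewrite its atoms. Call the resulting module $G^\circ$. It is equality-free, and it is tight if $G$ is. Up to the rewriting of atoms, the instances of $G$ over any set are the \emph{injective} instances of $G^\circ$, those in which distinct variables receive distinct values.

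Condition (C2) enters through the following fact.

\begin{prop}\label{prop:star}
Let $G$ be a conservative extension of an equality-free module $F$. Let $G^*$ consist of $F$, $G^\circ$, and constraints saying that every atom in a predicate of $F$, with variables as arguments, is equivalent to its rewriting. Then $G^*$ is a conservative extension of $F$, and its models restrict to models of $G^\circ$.
\end{prop}

The next theorem is the lower bound. It allows recursion, and refutations may use all loop clauses.

\begin{theorem}\label{thm:lower}
If a module $G$ is easy then there is a finite list of first-order formulas such that, in each model of $G^\circ$, one of them defines an unbounded order.
\end{theorem}

Informally, we attach a bounded number of constants to elements of a model. The negation of a narrow clause then says that certain definable sets avoid certain other constants. A refutation succeeds only when it has excluded a nonempty definable set from nearly all available constants. If the refutation is short, exclusions can accumulate only while the definable sets keep shrinking. Whether they can be forced to shrink forever is decided by a game on a finite graph, and a winning strategy yields the order.

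\begin{theorem}[Order Theorem]\label{thm:main}
For an equality-free module $F$, the following are equivalent:
\begin{enumerate}
\item[(i)] $F$ has an easy conservative extension;
\item[(ii)] $F$ has a conservative extension with an order predicate;
\item[(iii)] $F$ has a conservative extension $G$ such that, for all $n$, $\Cl_n(G)$ has a refutation of polynomial size and width $O(n)$.
\end{enumerate}
If $F$ is tight, the equivalence also holds with all three extensions required to be tight.
\end{theorem}

\section{Tight Conservative Extensions}\label{sec:tight}

For tight modules the reference to extensions can be removed from condition (ii).

\begin{theorem}\label{thm:tight}
A tight equality-free module $F$ has an easy tight conservative extension iff every model of $F$ has a definable unbounded order. In particular, $F_\varphi$ has an easy tight conservative extension iff every model of $\varphi$ has a definable unbounded order.
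\end{theorem}

Let $\varphi$ describe an integral domain that is not a field. By the example in Section~\ref{sec:ord}, $F_\varphi$ has an easy tight conservative extension.

An unbounded order has an infinite chain, so a structure that defines one has the strict order property. Strongly minimal structures do not have this property, since their theories are stable in the sense of model theory. Two standard examples are the field $\mathbb C$ and the natural numbers with successor \citep[see][]{tz12}. Now let $\varphi$ describe a field in which $1+1\ne0$ and every element is a square. It has no finite model, but it holds in $\mathbb C$. So no tight conservative extension of $F_\varphi$ is easy. Likewise, the successor function shows that there is no easy tight conservative extension when $\varphi$ says that a function $f$ is injective and not surjective.

The last example shows that recursion adds power. Let $s$ be the graph of $f$, and add the rules
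\[
\begin{array}{ll}
\mathit{hit}(Y)\ar s(X,Y). & \lt(Y,Z)\ar\lt(X,Y),\ s(Y,Z).\\
\lt(X,Y)\ar s(X,Y),\ \no\mathit{hit}(X).\qquad & \lt(X,Z)\ar\lt(X,Y),\ \lt(Y,Z).
\end{array}
\]
This is a conservative extension. Up to the congruence, $\lt$ relates $f^i(a)$ to $f^j(a)$ when $i<j$ and $a$ is outside the range of $f$. Since $f$ is injective, $\lt$ is an order predicate. Thus this module has an easy conservative extension, but no tight one.

Theorem~\ref{thm:tight} also depends on condition (C2). Let $F$ be any module without finite models, and add $O_1$ with a new extensional predicate $\lt$. Every infinite set carries an unbounded order, so (C1) holds. The result is easy by Proposition~\ref{prop:upper}, and it is tight if $F$ is. Without (C2), then, the dichotomy disappears.

Finally, Theorem~\ref{thm:tight} tells us how far the search for these rewritings can be automated.

\begin{cor}\label{cor:auto}
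There is a procedure that, given a tight equality-free module, halts iff the module has an easy tight conservative extension, and in that case outputs one. Whether such an extension exists is undecidable.
\end{cor}

\section{Conclusion}

For equality-free modules and refutations of width at most $n^{2-\varepsilon}$, whenever some conservative extension achieves polynomial size, so does one that defines an unbounded order. For tight modules and extensions, the existence of such a rewriting is a property of the models of the original program. We do not know whether the restrictions on width and on equality can be lifted. We also leave open whether some equality-free module without finite models resists all recursive conservative extensions.

\appendix
\section{Appendix: Proofs of Theorems}

\subsection{Proof of Proposition~\ref{prop:upper}}

Two kinds of propagation are available. A constraint acts as the clause consisting of the complements of its body literals, because its body variable is false. Also, if $u$ has length less than $2d$ and $e(u,z)$ is false for all $z\in[n]$, then $e(u)$ becomes false. This uses the rule clauses and the loop clause for $U=\{e(u)\}$.

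Define sets $T_1,T_2,\dots$ of tuples of constants. Let $T_1$ consist of the tuples of length~1. To get $T_{t+1}$, take the lexicographically first tuple $u\in T_t$. Replace it by its $n$ one-step extensions if it has length less than $d$, and delete it otherwise. Each $T_t$ has at most $n$ tuples of each length, and after at most $dn^d$ steps the set is empty. For $t=1,2,\dots$ and all $\va\in[n]^d$ we derive
\[
C_t(\va)\ =\ \neg e(\va)\vee\bigvee_{v\in T_t}e(\va,v).
\]
Clause $C_1(\va)$ follows by the second kind of propagation. Assume that all literals of $C_{t+1}(\va)$ are false. Then $C_t(\va)$ makes $e(\va,u)$ true. If $u$ was replaced by its extensions, the second kind of propagation gives a conflict. If $u$ was deleted, the constraints make $e(u)$ true, $e(u,u)$ false, and $e(u,v)$ false for all $v\in T_{t+1}$. This falsifies $C_t(u)$.

The last clauses obtained are $\neg e(\va)$ for all $\va$. From them propagation makes $e()$ false, which violates the first constraint. So the empty clause follows.\qed

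\subsection{Proof of Proposition~\ref{prop:star}}

Let $N$ be an interpretation of the predicates of $G^\circ$ with universe $A$. Define an interpretation $N^\omega$ of the predicates of $G$ on $A\times\mathbb N$ as follows: to evaluate an atom, rewrite it, project its arguments to $A$, and consult $N$. The map $N\mapsto N^\omega$ is a bijection onto the interpretations that are invariant under all permutations of $A\times\mathbb N$ preserving first coordinates.

We claim that $N$ is a model of $G^\circ$ iff $N^\omega$ is a model of $G$. An injective instance of $G^\circ$ over $A\times\mathbb N$ projects to an instance over $A$. Conversely, given an instance over $A$, any lifting of its head with distinct arguments extends to an injective lifting of the instance. Truth values are preserved, so the rules hold on one side iff they hold on the other. Ranks for $N$ lift to ranks for $N^\omega$. Given ranks for $N^\omega$, assign to an atom of $N$ the least rank of its liftings, and project a support of a lifting of that rank. This proves the claim.

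Let $M$ be a model of $F$ with universe $A$. Let $M\times\mathbb N$ be the interpretation on $A\times\mathbb N$ in which atoms are evaluated by projecting to $A$. Since $F$ is equality-free, any lifting of the head of an instance extends to a lifting of the instance. So $M\times\mathbb N$ is a model of $F$.

Modules $F$ and $G^\circ$ share no predicates. Hence a model of $G^*$ is a pair consisting of a model $M$ of $F$ and a model $N$ of $G^\circ$ that satisfies the added constraints. These constraints say exactly that $N^\omega$ expands $M\times\mathbb N$. By (C1) and (C2), $M\times\mathbb N$ has exactly one expansion to a model of $G$. Being unique, this expansion is invariant under all automorphisms of $M\times\mathbb N$. So it equals $N^\omega$ for exactly one $N$, and $M$ has exactly one expansion to a model of $G^*$.\qed

\subsection{Proof of Observation~\ref{obs:width}}

From now on $r\ge1$ bounds the arities of the predicates of $G$ and the numbers of variables in its rules. A body variable \emph{mentions} the constants substituted in its instance, and an atom mentions its arguments. So a literal mentions at most $r$ constants.

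Fix a refutation $C_1,\dots,C_s$ of $\Cl_n(G)$ of width $w$. Let $K_i$ be the set of complements of the literals of $C_i$, listed in some order. A \emph{record} is the union of some $K_i$, an initial segment of some $K_j$, and a set of at most two literals. It has at most $2w+2$ elements. The following lemma is used again for Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:adv}
No family $\mathcal A$ of consistent records contains $\emptyset$ and has these properties for all $K\in\mathcal A$:
\begin{enumerate}
\item[(A1)] every record contained in $K$ is in $\mathcal A$;
\item[(A2)] if $K\cup\{l\}$ and $K\cup\{\overline l\}$ are records then one of them is in $\mathcal A$;
\item[(A3)] if $D\in\Cl_n(G)$ and $K\cup\{l\}$ is a record for every $l\in D$ then one of these records is in $\mathcal A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\mathcal A$ exists. Since $K_s=\emptyset$, there is a least $i$ with $K_i\in\mathcal A$. Let $l_1,\dots,l_m$ and $D_1,\dots,D_{m+1}$ witness that $C_i$ follows by propagation. Put $K^h=K_i\cup\{\overline{l_h}\}$ for $h\le m$ and $K^{m+1}=K_i$. Take the least $h$ with $K^h\in\mathcal A$.

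For $l\in D_h$, the record $K^h\cup\{l\}$ is inconsistent or contains $K^g$ for some $g<h$. By (A1), no member of $\mathcal A$ contains it. By (A3), $D_h\notin\Cl_n(G)$, so $D_h=C_j$ for some $j<i$. By (A2), we can add the literals of $K_j$ to $K^h$ one at a time without leaving $\mathcal A$. Then $K_j\in\mathcal A$ by (A1), contrary to the choice of $i$.
\end{proof}

Suppose that $G$ has an infinite model and that $r(2w+3)\le n$. Let $\mathcal A$ consist of the records that are true in this model under some injective interpretation of the constants they mention. Then (A1), (A2), and (A3) for rule clauses follow by restricting or extending the injection.

For a loop clause for $a\in U$, extend the injection to the arguments of $a$. If $a$ is false we are done. Otherwise take a support of $a$, and name its unnamed elements by unused constants. If its positive body avoids $U$, its body variable is a true literal of the clause. If not, repeat with a positive body atom in $U$, keeping only its constants and those of the record. Ranks decrease, so the process ends. At most $r(2w+3)$ constants are in use at any time. This contradicts Lemma~\ref{lem:adv}, so $r(2w+3)>n$.\qed

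\subsection{A Game on Types}

Fix a model $M$ of $G^\circ$ and an integer $k\ge r$. The indices $0,\dots,k$ are called \emph{registers}. Let $\va\in M^{k+1}$. The \emph{cell} of an element $b$ over $\va$ is the set of atomic formulas in $x_0,\dots,x_k,y$, including equalities, that are true of $(\va,b)$. The \emph{type} of $\va$ is the set of cells of all elements of $M$ over $\va$. By a type we always mean the type of some tuple in $M$.

There are finitely many types, and each is expressed by a first-order formula. A type determines which atomic formulas in $x_0,\dots,x_k$ are true. It has exactly one cell containing $y=x_i$, which we call the \emph{cell of $x_i$}. For a subset $X$ of the type of $\va$, let $X(\va)$ be the set of elements whose cell is in $X$. Note that $X'\subsetneq X$ implies $X'(\va)\subsetneq X(\va)$.

For a set $J$ of registers, $c|J$ consists of the formulas in cell $c$ that contain no $x_i$ with $i\notin J$. Two types \emph{agree on $J$} if their cells have the same set of restrictions to $J$. A subset of a type is \emph{$J$-closed} if membership of $c$ depends only on $c|J$. When two types agree on $J$, we identify their $J$-closed subsets through these restrictions.

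Prover and Delayer play in rounds $t=0,1,\dots$, starting from a fixed type $\tau_0$. In round $t$, Prover picks a set $J_t$ of registers that contains $0$ and omits at least $r$ registers. He also makes a request. Delayer answers with a type $\tau_{t+1}$ that agrees with $\tau_t$ on $J_t$, together with further data that depend on the request.
\begin{itemize}
\item An \emph{element request} is a cell $c\in\tau_t$. Delayer must give a register $i$ such that the cell of $x_i$ in $\tau_{t+1}$ restricts to $c|J_t$.
\item A \emph{support request} is an intensional atom $\alpha$, true in $\tau_t$, with arguments among the $x_j$ for $j\in J_t$. Delayer must give a rule of $G^\circ$ and a substitution of variables $x_i$ for its variables that turns the head into $\alpha$ and makes the body true in $\tau_{t+1}$.
\end{itemize}
Delayer can always answer \emph{truthfully}. She takes a tuple of type $\tau_t$ and keeps its entries in $J_t$. In the other registers she places an element with the requested cell, or the elements of a support in $M$. She is not obliged to use the resulting tuple in the next round.

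A round is \emph{linked} if both it and the preceding round have support requests, and its atom occurs in the positive body of the preceding answer. A \emph{trace} is a sequence of sets $Y_t$, indexed by an interval of rounds, such that $Y_t$ is a $J_t$-closed subset of $\tau_t$ and $Y_{t+1}\subseteq Y_t$ as subsets of $\tau_{t+1}$. A strict inclusion is a \emph{drop}. Prover wins an infinite play if some trace has infinitely many drops, or if all but finitely many rounds are linked. Otherwise Delayer wins.

This is a game on a finite graph, whose position between rounds is the last answer. Prover's winning plays are recognized by a nondeterministic B\"uchi automaton, which guesses a trace or the point after which all rounds are linked. By the theorem of \citet{bl69}, in every such game one of the players has a winning strategy with finite memory. Given that strategy, a \emph{situation} is a position between rounds together with a memory state, reached in some play that follows the strategy.

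\begin{lemma}\label{lem:prover}
There is a finite list of formulas, depending only on $k$ and the predicates of $G^\circ$, such that if Prover has a winning strategy then one of them defines an unbounded order in $M$.
\end{lemma}

\begin{proof}
Fix a finite-memory winning strategy for Prover. A \emph{segment} is a finite sequence of rounds that follows this strategy from one situation to another and contains an unlinked round. For a segment with rounds $t,\dots,t'$, consider all chains
\[
X\supseteq Y_t\supseteq\dots\supseteq Y_{t'}\supseteq X',
\]
where $X\subseteq\tau_t$, $X'\subseteq\tau_{t'+1}$, and $Y_t,\dots,Y_{t'}$ is a trace. The \emph{summary} of the segment is the following set of conditions on tuples $\va,\vb$. They have types $\tau_t$ and $\tau_{t'+1}$. For each chain, $X(\va)\supseteq X'(\vb)$. For each chain with a strict inclusion, $X(\va)\supsetneq X'(\vb)$. These conditions are first-order, and they come from a finite set that does not depend on $M$.

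Consider pairs $(u,\va)$, where $u$ is a situation and $\va$ has the type of $u$. Put $(u,\va)\prec(v,\vb)$ if $(\va,\vb)$ satisfies the summary of some segment from $u$ to $v$.

\emph{The relation is transitive.} Segments can be concatenated, and a chain along the concatenation splits at the last trace set of the first segment.

\emph{Every pair has a successor.} Starting from $(u,\va)$, let Delayer answer truthfully, always using the tuple produced in the previous round. After the first of these rounds, the rank of the requested atom decreases with each linked round. So an unlinked round occurs, and we obtain a segment. A $J_t$-closed set denotes the same subset of $M$ before and after a truthful round $t$. Hence the first and last tuples satisfy the summary.

\emph{The relation is irreflexive.} Suppose that a segment witnesses $(u,\va)\prec(u,\va)$. The play that reaches $u$ and then repeats this segment forever is won by Prover. It has infinitely many unlinked rounds, so it has a trace with infinitely many drops. For large $j$, let $X_j$ be the set in this trace at the last round of the $j$th repetition, viewed as a subset of the type of $u$. By the summary, $X_j(\va)\supseteq X_{j+1}(\va)$, strictly for infinitely many $j$. This is impossible, since a type has finitely many subsets.

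Write $\va\prec_u\vb$ for $(u,\va)\prec(u,\vb)$. Let $W_u$ be the set of tuples $\va$ of the type of $u$ such that every $\vb\succeq_u\va$ has a $\prec_u$-successor. Some $W_u$ is nonempty. Otherwise, from any pair $(u,\va)$ we could ascend to a pair $(u,\vb)$ above which $u$ never occurs, pass to a successor, and repeat. This would exhaust the finitely many situations.

A nonempty $W_u$ is closed upward, so the restriction of $\prec_u$ to it is an unbounded order. Its defining formula depends only on a type and a set of summaries. This gives the finite list.
\end{proof}

Along a play, define the \emph{depth} $\delta_t(X)$ of a set $X\subseteq\tau_t$ by $\delta_t(\emptyset)=\infty$ and, for $X\neq\emptyset$,
\[
\delta_0(X)=|\tau_0\setminus X|,\qquad
\delta_{t+1}(X)=\max\{\delta_t(Y)+|Y\setminus X| : Y\text{ is $J_t$-closed},\ X\subseteq Y\}.
\]
Here $Y\setminus X$ is computed in $\tau_{t+1}$. The definition gives at once:
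\begin{enumerate}
\item[(D1)] if $X'\subsetneq X$ then $\delta_t(X')\ge\delta_t(X)+1$;
\item[(D2)] if $Y$ is $J_t$-closed then $\delta_{t+1}(Y)\ge\delta_t(Y)$.
\end{enumerate}

\begin{lemma}\label{lem:delayer}
For a finite-memory winning strategy of Delayer there is an integer $L$ such that, in all plays that follow it, every nonempty set has depth less than $L$.
\end{lemma}

\begin{proof}
Let $Q$ be the number of pairs consisting of a situation and a subset of its type. If a trace had more than $Q$ drops, two drops would start from the same situation and the same set. Prover could repeat the rounds between them forever and win. So a trace has at most $Q$ drops. Unfolding the definition of depth shows that a nonempty set has depth at most $Q+2$ times the largest number of cells in a type.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Theorem~\ref{thm:lower}.} \emph{If a module $G$ is easy then there is a finite list of first-order formulas such that, in each model of $G^\circ$, one of them defines an unbounded order.}

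\medskip
Let $\kappa$ and $\varepsilon<1$ witness that $G$ is easy. There is a constant $\kappa'$ such that, for large $n$, a refutation within these bounds has at most $n^{\kappa'}$ records. Put
\[
h=\lceil 2(\kappa'+1)/\varepsilon\rceil,\qquad k=4h+2r.
\]
These numbers do not depend on a model. By Lemma~\ref{lem:prover}, it suffices to show that Prover wins the game for every model of $G^\circ$. Suppose instead that Delayer has a finite-memory winning strategy for some model $M$, and let $L$ be given by Lemma~\ref{lem:delayer}. Fix a sufficiently large $n$ and a refutation of $\Cl_n(G)$ within the bounds. We construct a family of records that contradicts Lemma~\ref{lem:adv}. Throughout, instances of $G$ are regarded as injective instances of $G^\circ$.

\paragraph{Choosing the active constants.}
Put each constant into a set $R$ independently with probability $p=n^{\varepsilon/4-1}$. Say that $P\subseteq R$ \emph{covers} a set of literals if each of them mentions at most one constant in $R\setminus P$.

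For a record $K$, join two distinct constants by an edge if some literal of $K$ mentions both. There are $E=O(n^{2-\varepsilon})$ edges. The probability that $R$ contains $h$ disjoint edges is at most
\[
(Ep^2)^h=O(n^{-h\varepsilon/2})=O(n^{-\kappa'-1}).
\]
By a union bound and the Chernoff bound, we can fix $R$ so that $|R|\ge n^{\varepsilon/4}/2$ and this happens for no record. For each record $K$, the endpoints of a maximal matching inside $R$ then form a cover $P_K$ with $|P_K|\le2h$.

\paragraph{States.}
A \emph{state} consists of
\begin{itemize}
\item a finite play that follows Delayer's strategy, with last type $\tau$ and depth function $\delta$;
\item a record $K$ and a cover $P$ of $K$ with $|P|\le k$, whose members are called \emph{pinned};
\item a register $\rho(z)$ for each $z\in P$, where we also put $\rho(z)=0$ for $z\notin R$;
\item a map $g:R\to\tau$ such that $g(z)$ is the cell of $x_{\rho(z)}$ for all $z\in P$.
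\end{itemize}
A literal covered by $P$ is evaluated as follows. Read a body variable as the conjunction of its body literals. Replace each constant $z\notin R\setminus P$ by $x_{\rho(z)}$. If a constant $z\in R\setminus P$ remains, replace it by $y$ and consult $g(z)$. Otherwise consult $\tau$. We require of a state that all literals of $K$ be true. In particular, $K$ is consistent.

For $c\in\tau$, let $Z(c)$ be the set of $z\in R\setminus P$ such that some literal of $K$ mentioning $z$ would be false if $g(z)$ were $c$. Since $P$ is a cover, $Z(c)$ depends only on $K,P,\rho$ and $c$. For the same reason, we may change $g$ to $c$ on any set of constants outside $P\cup Z(c)$ and still have a state.

\paragraph{Colouring.}
There are only $n^{O(1)}$ possible sets $Z(c)$. Colour $R$ independently and uniformly with colours $0,\dots,L$, and put
\[
m_\ell=\lceil(\ln n)^2\rceil\cdot\bigl(5(L+1)\bigr)^\ell\qquad(0\le\ell\le L).
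\]
Call a set $Z$ \emph{balanced} if it has at least $|Z|/(2(L+1))$ members of each colour. By the Chernoff bound, a fixed set of size at least $m_0$ fails to be balanced with probability $\exp(-\Omega((\ln n)^2))$. So we can fix a colouring for which $R$ and all possible sets $Z(c)$ of size at least $m_0$ are balanced. As $n$ is large, $m_0\ge k$, and more than $m_L+k$ constants have colour $L$.

\paragraph{The invariant.}
In a state, let
\[
H_\ell=\{c\in\tau:|Z(c)|\ge m_\ell\},\qquad\text{so that}\qquad H_0\supseteq H_1\supseteq\dots\supseteq H_L .
\]
The state is \emph{good} if there are cells $\sigma_0,\dots,\sigma_{L-1}\in\tau$ such that, for each $\ell<L$,
\begin{enumerate}
\item[(I1)] $g(z)=\sigma_\ell$ for all but at most $m_\ell+k$ constants $z$ of colour $\ell$;
\item[(I2)] $\sigma_\ell\in H_\ell$ or $\delta(H_\ell)\ge\ell+1$.
\end{enumerate}
We claim that in a good state
\begin{equation}\label{eq:depth}
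\delta(H_\ell)\ge\ell\qquad(0\le\ell\le L).
\end{equation}
If $g(z)=\sigma_\ell$ then $z\notin Z(\sigma_\ell)$. So by (I1), $Z(\sigma_\ell)$ has at most $2m_\ell$ members of colour $\ell$. If its size were at least $m_{\ell+1}$, it would be balanced and have at least $5m_\ell/2$ of them. Hence $\sigma_\ell\notin H_{\ell+1}$. Now \eqref{eq:depth} follows by induction on $\ell$. If $\sigma_\ell\in H_\ell$ then $H_{\ell+1}\subsetneq H_\ell$, and (D1) applies. Otherwise $\delta(H_{\ell+1})\ge\delta(H_\ell)\ge\ell+1$ by (I2).

By \eqref{eq:depth} and the choice of $L$, the set $H_L$ is empty. Thus in a good state
\begin{equation}\label{eq:room}
\text{for every $c\in\tau$, some constant of colour $L$ lies outside $P\cup Z(c)$.}
\end{equation}

\paragraph{Steps that preserve the invariant.}
We use two kinds of steps.

\emph{Playing a round.} Suppose that $|P|\le k-r$. Let Prover make a request with $J=\{0\}\cup\rho(P)$, and let Delayer's strategy answer with $\tau'$. Choose a map $\mu:\tau\to\tau'$ with $\mu(c)|J=c|J$ for all $c$. Apply it to the values of $g$ and to the cells $\sigma_\ell$. Truth values of covered literals and the sets $Z(c)$ depend only on restrictions to $J$. So we obtain a state, and each $H_\ell$ is $J$-closed and unchanged. Condition (I1) persists, and (I2) persists by (D2).

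\emph{Bookkeeping.} With the play fixed, we may do any of the following, provided that $K$ remains a record, $P$ remains a cover of it, and $|P|\le k$:
\begin{itemize}
\item delete literals from $K$;
\item add to $K$ a true literal that mentions no constant in $R\setminus P$;
\item remove one constant from $P$;
\item add to $P$ a constant $z$ such that $g(z)$ is the cell of some $x_i$, and put $\rho(z)=i$;
\item change $g(z)$ to $c$ for a constant $z$ of colour $L$ outside $P\cup Z(c)$.
\end{itemize}
Each of these gives a state and preserves (I1). Only the removal of a constant $z$ from $P$ can enlarge a set $Z(c)$. The set can then gain only $z$, because the literals that mention $z$ mention no other unpinned constant of $R$.

After a bookkeeping step we restore (I2) separately for each $\ell<L$.

Case 1: $H_\ell$ is unchanged. Then (I2) still holds.

Case 2: the new $H_\ell$ is a proper subset of the old one. Its depth is at least $\ell+1$, by (D1) and by \eqref{eq:depth} for the old state.

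Case 3: $H_\ell$ has gained a cell $c$. Then $|Z(c)|=m_\ell$. Put $\sigma_\ell=c$, and change $g$ to $c$ on all constants of colour $\ell$ outside $P\cup Z(c)$. Now (I1) and (I2) hold for $\ell$. This change affects neither the sets $Z(\cdot)$ nor the other colours.

Combining the two kinds of steps, we can \emph{pin} any $z\in R\setminus P$. Make the element request $g(z)$, and let $i$ be the register in the answer. Choose $\mu$ so that it sends $g(z)$ to the cell of $x_i$, and then add $z$ to $P$. Constants outside $R$ need no pinning.

\paragraph{The family of records.}
Let $\mathcal A$ consist of the records $K$ of good states with $P=P_K$. It contains $\emptyset$: take the play with no rounds, and let $g$ and all $\sigma_\ell$ take one value. Then every $H_\ell$ is empty.

If a good state with record $K'$ has $|P|\le2h+r$, then $K'\in\mathcal A$. Indeed, we can pin the members of $P_{K'}$ and then remove the other constants from $P$. In this process $|P|\le4h+r=k-r$.

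Now take a good state with record $K$ and $P=P_K$. For (A1), delete the unwanted literals. For (A2), pin the constants mentioned by $l$, and add whichever of $l,\overline l$ is true. For (A3) with a rule clause, pin the constants of its instance. The current type is the type of a tuple in $M$, and $M$ satisfies the rules of $G^\circ$. So some literal of the clause is true, and we add it.

It remains to verify (A3) for the loop clause for $a\in U$. Pin the arguments of $a$. If $a$ is false, add $\neg a$. Otherwise make the support request obtained from $a$ by replacing each constant $z$ by $x_{\rho(z)}$. The answer is a rule and a substitution. Treat in turn each variable of the rule that does not occur in its head. If $x_i$ is substituted for it, use \eqref{eq:room} to choose a constant $z$ of colour $L$ outside $P\cup Z(c)$, where $c$ is the cell of $x_i$. Change $g(z)$ to $c$, and add $z$ to $P$ with $\rho(z)=i$.

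This produces an injective instance $\iota$ with head $a$ and a true body, and $|P|\le2h+r$. If the positive body of $\iota$ avoids $U$, then $b_\iota$ is a true literal of the loop clause, and we add it. Otherwise choose a positive body atom $a'\in U$. Remove from $P$ the constants that are neither in $P_K$ nor arguments of $a'$, and repeat the support request with $a'$ in place of $a$. Each repetition is a linked round. Since Delayer's strategy is winning, the process ends.

Thus $\mathcal A$ satisfies (A1)--(A3), which contradicts Lemma~\ref{lem:adv}.\qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:tight} and of Corollary~\ref{cor:auto}}

We first note that a finite list $\theta_1,\dots,\theta_m$ of formulas can be \emph{merged} into one formula that defines an unbounded order wherever some member of the list does. Pad the tuples with dummy coordinates so that they have a common length $d$. The statement that $\theta_i$ is the first member to define an unbounded order is a first-order sentence $\chi_i$. Take $\bigvee_i(\chi_i\wedge\theta_i)$.

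\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i), and let $G$ be an easy conservative extension of $F$. By Theorem~\ref{thm:lower} and merging, one formula $\theta$ defines an unbounded order in every model of $G^\circ$. By Proposition~\ref{prop:star}, it does so in every model of the conservative extension $G^*$. Naming $\theta$ by rules~\eqref{eq:names}, with all $2d$ variables as arguments, gives (ii). Adding $O_d$ and applying Proposition~\ref{prop:upper} shows that (ii) implies (iii). Clearly (iii) implies (i). If $F$ and $G$ are tight then so is $G^*$, and the other constructions preserve tightness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Suppose that $F$ has an easy tight conservative extension. By Theorem~\ref{thm:main}, it has a tight conservative extension $G$ with an order predicate $\lt$. The theorem of \citet{beth53} states that if, in the models of a first-order theory, a predicate is determined by the universe and a given set of other predicates, then it is equivalent in that theory to a first-order formula in those predicates. By (C2), this applies to the completion of $G$, the predicate $\lt$, and the predicates of $F$. By (C1), the resulting formula defines an unbounded order in every model of $F$.

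Conversely, suppose that every model of $F$ has a definable unbounded order. The completion of $F$ is then inconsistent with the set of all sentences ``$\theta$ does not define an unbounded order''. By compactness and merging, one formula defines an unbounded order in all models of $F$. Naming it gives a tight conservative extension with an order predicate, and Theorem~\ref{thm:main} applies.

A model of $\varphi$ gives a model of $F_\varphi$ with the same definable relations. In the other direction, the quotient of a model of $F_\varphi$ by its congruence gives a model of $\varphi$. A definable unbounded order on the quotient pulls back to a definable unbounded order. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:auto}]
Enumerate first-order proofs from the completion of $F$ until one is found whose conclusion says that some formula $\theta$ defines an unbounded order. Then name $\theta$ and add $O_d$. By the preceding proof and the completeness theorem, this halts exactly when $F$ has an easy tight conservative extension, and its output is one.

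If $\varphi$ is unsatisfiable then $F_\varphi$ has such an extension, and if $\varphi$ has a finite model then it does not. By Trakhtenbrot's theorem, no decidable set separates the unsatisfiable sentences from the finitely satisfiable ones \citep[see][]{bgg97}.
\end{proof}

\end{document}
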